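# The typical number of local minima of the CDMA multiuser MAP demodulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-flip local minima of the maximum-*a-posteriori* (MAP) energy for a code-division multiple-access (CDMA) system with $K$ binary users and Gaussian spreading codes. The load and the positive noise variance are fixed as $K\to\infty$. We prove that a typical sample has $e^{K\Phi+o(K)}$ local minima, where $\Phi$ is deterministic and strictly positive at every load and every noise level. The exponent is given by a variational formula over planted systems of arbitrary finite dimension, and no assumption on replica symmetry is made. Wherever it is positive, the same formula resolves the count by energy and by bit-error rate. We also prove that, for small $\epsilon>0$, at least $e^{c\epsilon K}$ local minima lie within $\epsilon K$ of the ground state energy.

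**Keywords:** CDMA, spin glasses, metastable states, quenched complexity, quiet planting

## 1. Introduction

Statistical mechanics has been applied to CDMA demodulation since the work of Tanaka [1]. The MAP demodulator returns the ground state of a frustrated quadratic Hamiltonian. The simplest search for this state flips one bit at a time while the energy decreases, and it stops at a local minimum. Hatchett and Inoue [2] asked how many local minima there are and how their energies are distributed. They first adapted the annealed calculation of Tanaka and Edwards [3]. Since an annealed average can be dominated by rare samples, they then turned to the replica method with a replica symmetric ansatz. Their non-rigorous conclusion was that a typical sample has exponentially many local minima.

Rigorous counts for Ising systems have relied on moments. Annealed exponents are known for the Sherrington-Kirkpatrick model [4] and for mixed models in a field [5]. Second moment arguments give typical results for stable states in zero field [6, 7]. In CDMA the received signal acts as a random field, so one cannot expect the typical and annealed counts to agree. For this model, Hassibi *et al.* [8] constructed special instances with exponentially many local minima and left the random case open. Limit free energies have recently been obtained for non-convex spin glasses [9–11] and for the Ising perceptron [12]. The condition for a local minimum, however, is a hard constraint that involves both the code matrix and its transpose. To our knowledge, neither the existence of the typical exponent nor its positivity was known.

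In this paper we prove both, for Gaussian codes at every fixed load and positive noise variance. We also identify the exponent. The formula is a supremum over quiet planted systems, that is, planted systems whose disorder is nearly indistinguishable from a typical sample.

Several ideas come from earlier work. Quiet planting is due to Achlioptas and Coja-Oghlan [13] and Krzakala and Zdeborová [14]. Entropy criteria of a similar kind have been studied on random regular graphs [15, 16]. We solve the planted systems by a variant of adaptive interpolation [17] and of the Hamilton-Jacobi method [18]. Appendix B uses the link between low-degree polynomials and message passing [19], together with color coding [20]. Section 6 adapts Talagrand's method of adding perceptron constraints [21]. Section 7 uses a rigorous form of the pseudogap argument of Palmer and Pond [22].

Section 2 introduces the model and Section 3 states the results. Sections 4 and 5 count approximate local minima from below and from above. Section 6 passes to exact local minima, and Section 7 proves positivity. Section 8 is a summary. Two results on planted systems are proved in the appendices.

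## 2. The model CDMA system and its local minima

We consider $K$ users and $N$ chips, with $N/K\to\alpha\in(0,\infty)$. The base station receives $As^0+\nu$, where $s^0\in\{\pm1\}^K$. The matrix $A$ has independent $N(0,1/K)$ entries and columns $a_1,\dots,a_K$. The noise $\nu\sim N(0,\sigma^2I_N)$ is independent of $A$, and $0<\sigma<\infty$. In the notation of [2], $\sigma^2=1/\beta_s$. By changing the signs of columns we may take $s^0=\mathbf 1$.

The MAP demodulator minimizes
$$H(s)=\tfrac12|r(s)|^2,\qquad r(s)=\nu+Ae,\qquad e=\mathbf 1-s .$$
Flipping bit $k$ changes $H$ by $2\lambda_k$, where
$$\lambda_k(s)=|a_k|^2+s_k\,a_k\cdot r(s).$$
A configuration is a *local minimum* if all $\lambda_k\ge0$. Let $g_0$ be the number of local minima.

Put $\chi(x)=\min\{1,\max\{-x,0\}\}$. We describe a configuration by $\mathbf m(s)=(V,u,p)$, where
$$V=\frac1K\sum_k\chi(\alpha+s_ka_k\cdot r),\qquad u=\frac{H(s)}K,\qquad p=\frac{\#\{k:s_k=-1\}}K .$$
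These are the violation, the normalized energy and the bit-error rate. Since $\max_k\big||a_k|^2-\alpha\big|\to0$ in probability, local minima have $V=o(1)$. For $\mathcal B\subset\mathbb R^2$, let $g_0(\mathcal B)$ count the local minima with $(u,p)\in\mathcal B$.

It is convenient to put all the disorder into one matrix. Let $n=2K+N$, and let $W$ be an $n\times n$ GOE matrix. Its law $\mathbb P_0$ has density proportional to $e^{-n|W|^2/4}$. We divide the $n$ sites into three classes $\mathsf c$: $K$ users, $N$ chips and $K$ sources. We write $\kappa$ both for $\sqrt{n/K}$ and for its limit $\sqrt{2+\alpha}$.

Set $s_i=1$ off the users. Let $\bar e_i=e(\mathsf c_i,s_i)$ equal $1-s_i$ on users, $0$ on chips and $\sigma$ on sources. We realize $A$ as $\kappa W_{\rm chip,user}$ and $\nu$ as $\kappa\sigma W_{\rm chip,source}\mathbf 1$. Then
$$r=\kappa\,1_{\rm chip}W\bar e,\qquad a_k\cdot r=\kappa\,(Wr)_k .\tag{1}$$

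Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. "W.h.p." means with probability tending to one. Constants $c,C>0$ depend only on $\alpha$ and $\sigma$ unless stated otherwise.

We use standard Gaussian concentration and the following inequality of Talagrand [23]. Any law $\mathbb Q$ can be coupled to $N(0,vI)$ with mean square distance at most $2v\,\mathrm{KL}(\mathbb Q\,\|\,N(0,vI))$. If $\mathbb Q$ has a density, the coupling can be taken to be a map.

## 3. The typical number of local minimum states

A *trial* $\mathsf T$ consists of an integer $d$, a number $\tau\in(0,1)$, a symmetric $d\times d$ matrix $M$, and a finitely supported law $\mu$ of $(\mathsf c,s,x,y)$. The three classes have probabilities $(1,\alpha,1)/\kappa^2$. The spin $s=\pm1$ equals $1$ off the users. The vectors $x,y\in\mathbb R^d$ satisfy $\mathbb E\,xx^T=I$ and $\mathbb E\,xy^T=0$. One should think of $x$ as the entries of $d$ orthogonal vectors at one site, and of $z=Mx+y$ as the entries of their images under $W$.

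Let $\varphi_C$ be the centered Gaussian density with covariance $C$. Let $q\succeq0$ be a $2d\times2d$ matrix whose first diagonal block satisfies $q_{11}\prec I$. Let $(\omega,\zeta)\sim N(0,q)$ be independent of $(\mathsf c,s,x,y)$. For side information $\mathsf a=\mathsf c$ or $\mathsf a=(\mathsf c,s)$, define
$$\psi^{\mathsf a}(q)=\mathbb E\,[\bar\ell\log\bar\ell\,],\qquad \bar\ell=\mathbb E_\mu\Big[e^{\zeta\cdot x-x^Tq_{22}x/2}\,\frac{\varphi_{I-q_{11}}(y-\omega+q_{12}x)}{\varphi_I(y)}\,\Big|\,\mathsf a\Big].$$
Next put
$$\Lambda=\begin{pmatrix}0&I\\ I&M\end{pmatrix},\qquad \Gamma P=\Lambda P\Lambda,\qquad \xi(P)=\tfrac14\operatorname{tr}(P\,\Gamma P),$$
and
$$D^{\mathsf a}=\max\big\{\psi^{\mathsf a}(\tau\Gamma P)-\tau\xi(P)\ :\ P\succeq0,\ P_{22}\preceq I,\ P=2\nabla\psi^{\mathsf a}(\tau\Gamma P)\big\}.\tag{2}$$
This is a replica symmetric potential, maximized over the solutions of its saddle point equations.

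We call the trial *$\epsilon$-admissible* for $\mathbf m\in\mathbb R^3$ if $\tau\ge1-\epsilon$, $D^{\mathsf c}\le\epsilon$, and there are $\ell_1,\ell_2\in\mathbb R^d$ with
$$\mathbb E\big(\ell_1\cdot x-e(\mathsf c,s)\big)^2\le\epsilon,\qquad \mathbb E\big(\ell_2\cdot x-\kappa1_{\rm chip}\,\ell_1\cdot z\big)^2\le\epsilon,\tag{3}$$
$$\Big|\mathbf m-\kappa^2\,\mathbb E\Big(1_{\rm user}\,\chi(\alpha+\kappa s\,\ell_2\cdot z),\ \tfrac12(\ell_2\cdot x)^2,\ 1_{s=-1}\Big)\Big|\le\epsilon .\tag{4}$$
Conditions (3) and (4) are the one-site form of (1). The condition $D^{\mathsf c}\le\epsilon$ expresses quietness. With $\mathcal H_\mu$ denoting Shannon entropy, define
$$\Sigma(\mathbf m)=\lim_{\epsilon\downarrow0}\ \sup_{\mathsf T\ \epsilon\text{-admissible for }\mathbf m}\ \kappa^2\big[\mathcal H_\mu(s\,|\,\mathsf c)-D^{(\mathsf c,s)}\big],\qquad \Phi=\sup_{u,p}\Sigma(0,u,p),\tag{5}$$
where $\sup\emptyset=-\infty$.

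**Theorem 1.** *For the model of Section 2, with any $\alpha,\sigma\in(0,\infty)$,*
$$\frac1K\log g_0\to\Phi\quad\text{in probability and in }L^1 .$$
*More precisely, write $\Sigma_{\mathcal B}=\sup_{(u,p)\in\mathcal B}\Sigma(0,u,p)$.*

*(i) If $\mathcal B$ is closed and $\phi>\Sigma_{\mathcal B}$, then $g_0(\mathcal B)<e^{K\phi}$ w.h.p.*

*(ii) If $\mathcal B$ is open and $0<\phi<\Sigma_{\mathcal B}$, then $g_0(\mathcal B)\ge e^{K\phi}$ w.h.p. This remains true if we count only configurations with all $\lambda_k\ge\gamma$, for some $\gamma>0$ that does not depend on $K$.*

**Theorem 2.** *For the same model and any $\alpha,\sigma\in(0,\infty)$, we have $\Phi>0$. Moreover, there is $c>0$ such that for every sufficiently small fixed $\epsilon>0$, w.h.p. at least $e^{c\epsilon K}$ local minima satisfy $H(s)\le\min H+\epsilon K$.*

The main step is the following description of approximate counts.

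**Proposition 3.** *(a) If $\phi<\Sigma(\mathbf m)$ and $\delta>0$, then w.h.p. at least $e^{K\phi}$ configurations satisfy $|\mathbf m(s)-\mathbf m|\le\delta$.*

*(b) Let $\mathcal C\subset\mathbb R^3$ be closed. Suppose that along a subsequence, with probability bounded away from zero, at least $e^{K\phi}$ configurations have $\mathbf m(s)$ within $o(1)$ of $\mathcal C$. Then $\Sigma(\mathbf m)\ge\phi$ for some $\mathbf m\in\mathcal C$.*

Part (b) gives Theorem 1(i) at once.

## 4. Planted systems and the lower bound

An *array* $\mathcal X$ consists of a symmetric $d\times d$ matrix $M$ and rows $(\mathsf c_i,s_i,x_i,y_i)$, $i\le n$. The $n\times d$ matrices $X,Y$ formed by these rows must satisfy $X^TX=nI$ and $X^TY=0$. The array has *size at most $R$* if it has at most $R$ distinct rows and all entries of $X,Y,M$ are bounded by $R$. Put
$$\Pi=\frac{XX^T}n,\qquad \mathcal PG=G-\Pi^\perp G\Pi^\perp,\qquad W_{\mathcal X}=\frac{XMX^T+XY^T+YX^T}n .$$
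With independent GOE matrices $G$ and $G'$, the planted matrix is
$$B=\tau W^*+\sqrt{\tau(1-\tau)}\,G',\qquad W^*=W_{\mathcal X}+\Pi^\perp G\Pi^\perp .\tag{6}$$
Note that $W^*X=XM+Y$. The density of $B$ with respect to the law of $\sqrt\tau W$ is
$$L_{\mathcal X}(B)=\mathrm{const}\cdot\exp\Big(-\frac{n}{4(1-\tau)}\,|\mathcal PB-W_{\mathcal X}|^2\Big).\tag{7}$$

Let $\mathcal Z^{\mathsf a}(B)$ be the average of (7) over all permutations of the rows that preserve the sequence $(\mathsf a_i)$. Put
$$F_n^{\mathsf a}(\tau)=\tfrac1n\,\mathbb E\log\mathcal Z^{\mathsf a}(B).$$
Then $nF^{\mathsf a}_n$ is the relative entropy, with respect to $\sqrt\tau W$, of the matrix planted from a randomly permuted array. The function $F_n^{\mathsf a}$ is nondecreasing in $\tau$; see (A2).

**Proposition 4.** *If arrays of bounded size have empirical laws converging to $\mu$ and matrices converging to $M$, then $F_n^{\mathsf a}(\tau)\to D^{\mathsf a}$.*

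The proof is in Appendix A. Every trial is such a limit: round the frequencies, and then orthonormalize.

*Proof of Proposition 3(a).* Take an $\epsilon$-admissible trial and arrays that converge to it. Permute the rows at random within classes, and plant $B$. The mutual information between $s$ and $B$ is $n(F_n^{(\mathsf c,s)}-F_n^{\mathsf c})$, and $F_n^{\mathsf c}\ge0$. Hence
$$\mathcal H(s\,|\,B)\ge n\big[\mathcal H_\mu(s|\mathsf c)-D^{(\mathsf c,s)}-o(1)\big].$$
By Talagrand's inequality, we can generate from $B$ a GOE matrix $W$ with $\mathbb E|B-\sqrt\tau W|^2\le4\epsilon+o(1)$. Since $W$ depends on $s$ only through $B$, we have $\mathcal H(s|W)\ge\mathcal H(s|B)$.

By (6), $\mathbb E\|W^*-W\|^2\le C\epsilon$. So with probability at least $1-C\sqrt\epsilon$ we have $\|W\|\le3$ and $\|W^*-W\|\le\epsilon^{1/4}$. Put $Z=XM+Y=W^*X$. On this event, (3) shows successively that the vectors
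$$X\ell_1,\quad Z\ell_1,\quad X\ell_2,\quad Z\ell_2$$
are within $C\epsilon^{1/4}\sqrt n$ of $\bar e$, $W\bar e$, $r$ and $Wr$. By (4), $|\mathbf m(s)-\mathbf m|\le C\epsilon^{1/4}$.

For $\beta>0$ let $Z_\beta=\sum_s\exp(-\beta K\min\{1,|\mathbf m(s)-\mathbf m|\})$. The Gibbs variational principle gives
$$\mathbb E\log Z_\beta\ge\mathcal H(s|W)-C\beta K\epsilon^{1/4}.$$
Letting $\epsilon\to0$, we obtain $\liminf K^{-1}\mathbb E\log Z_\beta\ge\Sigma(\mathbf m)$.

The function $K^{-1}\log Z_\beta$ is bounded, and it is Lipschitz on $\{\|W\|\le3\}$ uniformly in $n$. It therefore concentrates. For $\delta\le1$, the configurations at distance more than $\delta$ from $\mathbf m$ contribute at most $2^Ke^{-\beta\delta K}$. Taking $\beta$ large finishes the proof. ∎

## 5. The upper bound

We now show that every family of solutions is accounted for by a quiet planted system. A *query* to a matrix means choosing a vector and being told its image. The next lemma says that a perturbation of a planted matrix cannot appreciably lower $\mathcal Z^{\mathsf a}$ unless a bounded number of queries can see it.

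**Lemma 5.** *Fix $d$, $R$, $\epsilon>0$ and $\tau_1<1$. There is an integer $j$ such that the following holds for all large $n$, all $\tau\in[\frac12,\tau_1]$, all arrays of size at most $R$, and either choice of $\mathsf a$. Some adaptive procedure, which knows the array, makes at most $j$ queries to $B$, and with probability at least $0.99$,*
$$\frac1n\log\mathcal Z^{\mathsf a}(B+\Delta+E)\ge F_n^{\mathsf a}(\tau)-\epsilon-20|E|\sqrt{(F_n^{\mathsf a})'(\tau)}-\frac{|E|^2}{4(1-\tau)}$$
*for all symmetric $\Delta,E$ such that $|\Delta|,|E|\le20$ and $\Delta$ annihilates the queried vectors.*

The proof is in Appendix B.

*Proof of Proposition 3(b).* We may assume $\phi\ge0$. On $\{\|W\|\le3\}$, all $\mathbf m(s)$ lie in a fixed compact set. Cut this set into polynomially many cells of diameter less than $1/K$. With probability $e^{-o(n)}$, we have $\|W\|\le3$ and some deterministic cell near $\mathcal C$ contains $e^{K\phi-o(n)}$ configurations. Along a subsequence, this cell converges to a point $\mathbf m\in\mathcal C$.

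Let $\mathbb Q$ be the law under which $W$ is conditioned on this event and $s$ is uniform among those configurations. The number of errors is the same for all configurations in the cell. Let $e^{n\mathcal H+o(n)}$ be the number of vectors $s$ with that many errors. Put $I^{\mathsf c}=0$ and $I^{(\mathsf c,s)}=\mathcal H-\phi/\kappa^2$. Then
$$\mathbb Q(dW)\le e^{o(n)}\,\mathbb P_0(dW),\qquad \mathbb Q(s,dW)\le e^{-K\phi+o(n)}\,\mathbb P_0(dW).\tag{8}$$
Fix a small $\epsilon>0$. We construct a $C\sqrt\epsilon$-admissible trial whose value in (5) is at least $\phi-C\sqrt\epsilon$.

*Step 1: exhausting the information available to queries.* Consider procedures that know $s$ and an independent random seed, and that query $W$ along orthonormal vectors $v_1,v_2,\dots$. We require $v_1\propto\bar e$ and $v_2\propto r$, which is possible by (1). Let $\Pi_k$ project onto the span of the first $k$ queries, and put
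$$W^{(k)}=\Pi_{k-1}^\perp W\Pi_{k-1}^\perp-\Pi_k^\perp W\Pi_k^\perp .$$
This is the new information in the $k$th answer. It is the projection of $W$ onto a subspace determined by the past. Under $\mathbb P_0$ it is conditionally a centered Gaussian with variance $2/n$ in each direction of that subspace.

Let $\mathcal K_k$ be the expected relative entropy of its conditional law under $\mathbb Q$ with respect to this Gaussian. By the chain rule and (8), $\sum_{k\le n}\mathcal K_k\le n$ for large $n$.

The supremum over procedures of $n^{-1}\sum_{k\le d}\mathcal K_k$ is thus bounded and nondecreasing in $d$. Pass to a subsequence on which it converges for every $d$. Choose $d$ so large that the limit is within $\epsilon/2$ of its supremum over $d$, and choose procedures of length $d$ within $\epsilon/2$ of optimal. Then, for every fixed $j$ and all large $n$, every continuation satisfies
$$\sum_{d<k\le d+j}\mathcal K_k\le2\epsilon n.\tag{9}$$

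*Step 2: turning the answers into an array.* Let $X_0=\sqrt n\,(v_1,\dots,v_d)$ and $Z_0=WX_0$. Then $|X_0|^2+|Z_0|^2\le10dn$. We also have $\bar e=X_0\ell_1$ and $r=X_0\ell_2$ with $|\ell_1|,|\ell_2|\le C$.

A few rows may be very large, so we spread them out. In each class select the fraction $\eta$ of sites with the largest rows of $(X_0,Z_0)$, and call the selected set $S$. Take $\eta\le\epsilon$ so small that there are at most $e^{\epsilon n}$ possible sets. Using three independent Haar matrices from the seed, let $O_S$ rotate the selected coordinates within each class and fix all others. Put
$$W'=O_SWO_S^T,\qquad X_1=O_SX_0,\qquad Z_1=O_SZ_0=W'X_1 .$$
With probability at least $0.99$, the empirical fourth moment of the rows of $(X_1,Z_1)$ is bounded in terms of $d$ and $\eta$. On this event, truncate and round the entries to a finite grid, obtaining $(\tilde X,\tilde Z)$. Define
$$X=\tilde X(\tilde X^T\tilde X/n)^{-1/2},\qquad Y=\Pi^\perp\tilde Z,\qquad M=\text{the symmetric part of }X^T\tilde Z/n .$$
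The matrix $X_1^TZ_1$ is symmetric. So for any prescribed $\delta>0$, a suitable grid gives
$$|X-X_1|+|XM+Y-Z_1|\le\delta\sqrt n .$$
The resulting array $\mathcal X$ has bounded size. Up to a permutation it is determined by the histogram of the rounded rows, which takes polynomially many values.

The rotation $O_S$ commutes with $1_{\rm chip}$ and changes only the coordinates in $S$. By (1), for small $\delta$, the empirical law of $\mathcal X$ therefore satisfies (3) and (4) with $C\epsilon$ in place of $\epsilon$.

*Step 3: coupling with a planted matrix.* Fix $\tau\in[\tau_0,\tau_1]$, where $\tau_0=1-2\sqrt\epsilon$ and $\tau_1=1-\sqrt\epsilon$. We work with $W'$; a query to $W'$ is also a query to $W$. Let $G'$ be an independent GOE matrix in the seed. We build another GOE matrix $G=\sum_kG^{(k)}$ one query at a time.

For $k\le d$, draw $G^{(k)}$ from the Gaussian law using fresh randomness. For $k>d$, let $G^{(k)}$ be the image of $W'^{(k)}$ under Talagrand's map, conditionally on the past. Then
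$$\mathbb E|W'^{(k)}-G^{(k)}|^2\le4\mathcal K_k/n .$$
The queries after the first $d$ are chosen as follows, each being orthonormalized against the earlier ones. First query the columns of $X$. Then run the procedures of Lemma 5, for both choices of $\mathsf a$, on the matrix $B$ defined by (6). This is possible because $Bv$ is determined by $Gv$, $GX$ and $G'$. Let $j$ be the bounded total number of these queries. Finally, continue by any fixed rule until $k=n$.

Each piece $G^{(k)}$ has the correct conditional law. Hence, given $\mathcal X$, the matrices $G$ and $G'$ are independent GOE matrices, and $B$ has the planted law.

Let $\Delta_1$ and $\Delta_2$ be the sums of $W'^{(k)}-G^{(k)}$ over $d<k\le d+j$ and over $k>d+j$. Their terms are mutually orthogonal, so (9) gives
$$\mathbb E|\Delta_1|^2\le8\epsilon,\qquad \mathbb E|\Delta_2|^2\le4 .$$
The matrix $\Delta_2$ annihilates the first $d+j$ queries. On $\{\|G\|\le3\}$ we have
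$$|W'-W^*-\Delta_1-\Delta_2|\le C_d\,\delta,$$
and we choose $\delta$ so that $C_d\delta\le\sqrt\epsilon$. Outside an event of probability at most $0.03+o(1)$, it follows that
$$W_\tau:=\tau W'+\sqrt{\tau(1-\tau)}\,G'=B+\tau\Delta_2+E,\qquad|\Delta_2|\le20,\quad|E|\le31\sqrt\epsilon.\tag{10}$$

*Step 4: the first moment.* Fix $S$, a histogram and $s$. Under $\mathbb P_0$, the matrix $W_\tau$ has the law of $\sqrt\tau W$, so $\mathcal Z^{\mathsf a}(W_\tau)$ has mean one. Sum over $S$ and over the histograms, and also over $s$ when $\mathsf a=(\mathsf c,s)$. By (8) and Markov's inequality, w.h.p. under $\mathbb Q$,
$$\log\mathcal Z^{\mathsf a}(W_\tau)\le n(I^{\mathsf a}+2\epsilon).$$
Combine this with (10) and Lemma 5. With probability at least $0.9$, the array is defined and satisfies
$$F_n^{\mathsf a}(\tau)\le I^{\mathsf a}+C\sqrt\epsilon+C\sqrt{\epsilon\,(F_n^{\mathsf a})'(\tau)}\qquad\text{for both choices of }\mathsf a.\tag{11}$$
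The constant $C$ does not depend on $d$ or $R$.

The law of the array does not depend on $\tau$. By Fubini's theorem, some array satisfies (11) on at least half of $[\tau_0,\tau_1]$. Consider the nondecreasing function $f=F_n^{\mathsf a}-I^{\mathsf a}-C\sqrt\epsilon$. If $f(\tau_0)>0$, then $-(1/f)'\ge1/(C^2\epsilon)$ on a set of measure at least $\sqrt\epsilon/2$. Hence in all cases $f(\tau_0)\le2C^2\sqrt\epsilon$.

Pass to a subsequence on which these arrays and the vectors $\ell_1,\ell_2$ converge. By Proposition 4, the limit is a trial with $\tau=\tau_0$ and $D^{\mathsf a}\le I^{\mathsf a}+C\sqrt\epsilon$. It has $\mathcal H_\mu(s|\mathsf c)=\mathcal H$, so it is the trial we wanted. ∎

## 6. From approximate to exact local minima

An approximate local minimum need not be close to an exact one. We therefore work with the whole family, and use the noise to decouple the violated constraints.

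**Lemma 6.** *Fix $\phi>\delta>0$ and a Borel set $\mathcal B\subset\mathbb R^2$. There is $\gamma>0$ such that w.h.p. the following implication holds. If at least $e^{K\phi}$ configurations have $(u,p)\in\m B$ and $V\le\gamma^2$, then at least $e^{K(\phi-\delta)}$ have $(u,p)\in\mathcal B$ and all $\lambda_k\ge\gamma$.*

*Proof.* Constants here may depend on $\phi$ and $\delta$. W.h.p. $\|A\|\le C$, $|\nu|\le C\sqrt K$, and:

- $c\le|r(s)|^2/K\le C$ for all $s$;
- every ball of radius $\varrho\sqrt K$ contains $r(s)$ for at most $e^{K(\phi-\delta)/2}$ configurations, for some constant $\varrho>0$.

These follow from union bounds, because $\mathbb P(|g|\le t\sqrt N)\le(Ct)^N$ for a standard Gaussian $g\in\mathbb R^N$. For the second statement, apply this to $A(s-s')$ for all pairs that differ in at least a small fixed fraction of the bits.

Fix a set $S$ of users and their signs $s_S$. Condition on the columns outside $S$ and on
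$$\nu'=\nu+\sum_{k\in S}a_ke_k .$$
For every $s$ extending $s_S$, this determines $r(s)$ and all $\lambda_k$ with $k\notin S$. The columns in $S$ remain Gaussian, with means
$$\bar a_k=\frac{e_k\nu'}{K\sigma^2+|e_S|^2}.$$
Their covariance is at most $I/K$, and its determinant is reduced by the factor $(1+|e_S|^2/K\sigma^2)^{-N}$. So their joint density is at most $e^{C|S|}$ times the density of
$$a_k=\bar a_k+g_k/\sqrt K,\qquad g_k\ \text{independent standard Gaussian vectors}.\tag{12}$$

Let $\epsilon>0$ be small. For fixed $s$ and $S$, (12) bounds by $(C\gamma)^{|S|}$ the probability that $|r|^2\ge cK$ and $|\alpha+s_ka_k\cdot r|\le3\gamma$ for all $k\in S$. Take $\gamma\le\epsilon$ small enough. By a union bound, w.h.p. no configuration has $\lceil\epsilon K\rceil$ such users. A configuration with $V\le\gamma^2$ then has at most $m=2\lceil\epsilon K\rceil$ users with $\lambda_k<\gamma$.

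There are $e^{Ko_\epsilon(1)}$ pairs $(S,s_S)$ with $|S|=m$. Under the hypothesis of the lemma, some pair therefore has $e^{K(\phi-\delta/2)}$ extensions with $(u,p)\in\mathcal B$ and $\lambda_k\ge\gamma$ outside $S$.

Fix a pair. Its set of such extensions is determined by the conditioning. Suppose that this set is that large, that it obeys the two displayed properties, and that $|\nu'|\le C\sqrt K$. Then $|\bar a_k\cdot r|\le C$. So $\lambda_k\ge\gamma$ follows from
$$s_k\,g_k\cdot r(s)\ge C_1\sqrt K$$
for a suitable constant $C_1$. We impose these $m$ conditions one at a time under the law (12).

Suppose at least $e^{K(\phi-\delta)}$ configurations remain, and let $\pi$ be the fraction that survives the next condition. Sample $\ell\le e^{K(\phi-\delta)/4}$ of them independently. With probability at least $1/2$, their residuals are $\varrho\sqrt K$-separated. If $\pi\le1/(4\ell)$, then with probability at least $3/4$ none of them survives. On the other hand, by Sudakov's inequality and Gaussian concentration, a fixed separated sample has no survivor with probability at most $C\ell^{-c_1}$. Hence
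$$\mathbb P\big(\pi\le1/(4\ell)\big)\le4C\ell^{-c_1}.$$

Let $c_2=\min\{\delta/2,(\phi-\delta)/4\}$. The truncated loss $\min\{-\log\pi,c_2K\}$ thus has a bounded conditional exponential moment of order $c_1/2$. The $m$ losses add up to $c_2K$ or more with probability at most $C^me^{-c_1c_2K/2}$. Otherwise at least $e^{K(\phi-\delta)}$ configurations survive all the conditions.

The constants $c_1,c_2$ do not depend on $\epsilon$. For small $\epsilon$, this bound absorbs both the factor $e^{Cm}$ in (12) and the union over $(S,s_S)$. ∎

Proposition 3(a) and Lemma 6 give Theorem 1(ii). The convergence of $K^{-1}\log g_0$ follows from (i) and (ii) with $\mathcal B=\mathbb R^2$, once we know that $\Phi>0$. It holds in $L^1$ because $1\le g_0\le2^K$.

## 7. Local minima near the ground state

Positivity comes from a conflict between two facts. Low-energy states respond to the noise. They also have very few bits on the verge of flipping. We prove the second fact first.

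**Lemma 7.** *For every sufficiently small $\delta>0$, w.h.p. the following holds for every noise vector and every $s$. If at least $\delta K$ users have $\lambda_k\le\delta^{0.6}$, then $H(s)\ge\min H+c\,\delta^{1.66}K$.*

*Proof.* Let $T$ consist of $\lceil\delta K\rceil$ such users. For $k\ne l$ in $T$ put $J_{kl}=s_ks_l\,a_k\cdot a_l$, and put $J_{kk}=0$. W.h.p., uniformly in $T$ and $s$,
$$\|J\|\le C\sqrt{\delta\log(1/\delta)}\le\delta^{0.49},\qquad |J|^2\ge c\,\delta^2K,\qquad\max|J_{kl}|=o(1).$$
The first bound is the usual singular value estimate for $A_T$, with a union bound over $T$. For the second, split $T$ into halves $T_1,T_2$ and condition on $A_{T_1}$, whose norm is at most $C$ and whose columns have squared length near $\alpha$. Then $|A_{T_1}^TA_{T_2}|$ is of order $\delta\sqrt K$, and its deviations on that scale have probability $e^{-c\delta^2K^2}$. It follows that the rows of $J$ satisfy
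$$\sum_k|J_k|\ge|J|^2/\|J\|\ge c\,\delta^{1.51}K .$$

Let $\rho=\delta^{0.1}$, and let $x\in\{0,1\}^T$ have independent Bernoulli$(\rho)$ entries. By the central limit theorem, uniformly in $k$,
$$\mathbb E\max\{-(Jx)_k,0\}\ge c\sqrt\rho\,|J_k|-\rho\,|(J\mathbf 1)_k|-o(1).$$
Put $x'_k=\rho\,1\{(Jx)_k<0\}$ and $y=(x+x')/2$. Then
$$4\,\mathbb E\,y^TJy\le\big(-c\rho^{3/2}\delta^{1.51}+4\rho^2\delta^{1.49}+o(1)\big)K\le-c'\delta^{1.66}K .$$
Now flip each $k\in T$ independently with probability $y_k$. The mean change of $H$ is $2\,\mathbb E[\sum_ky_k\lambda_k+y^TJy]$, and the linear term is at most $C\delta^{1.7}K$. ∎

*Proof of Theorem 2.* By rotation invariance we may take $\nu$ to be $\theta\sqrt K$ times the first basis vector. Here $\theta$ is independent of $A$ and tends to $\theta_0=\sigma\sqrt\alpha$. We treat $\theta$ as a free parameter.

Write the first row of $A$ as $f/\sqrt K$, and call the remaining rows $A^\perp$. With $h=\theta+f\cdot e/K$, we have
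$$H=\tfrac K2h^2+\tfrac12|A^\perp e|^2,\qquad \lambda_k=f_k^2/K+s_kf_kh+(\text{a function of }s\text{ and }A^\perp).\tag{13}$$
Thus, *at fixed $(s,h)$*, changing $f_k$ affects neither $H$ nor any $\lambda_l$ with $l\ne k$.

Let $\bar u$ be the mean of $\min H/K$ at $\theta_0$. The minimum concentrates around this mean, and $\sqrt{2\min H/K}$ is 1-Lipschitz in $\theta$. Flipping exactly the bits with $f_k<-t$ gives the limiting normalized energy
$$\tfrac12\big(\theta_0-2\varphi_1(t)\big)^2+2\alpha\int_t^\infty\varphi_1 .$$
For large $t$ this is less than $\theta_0^2/2$. Hence $\bar u\le\theta_0^2/2-c$.

Let $b=\theta_0+2$ and $w=\epsilon/(2b)$. Let $\Omega$ be the set of pairs $(s,h)$ such that
$$\theta=h-f\cdot e/K\in[\theta_0,\theta_0+w],\qquad H\le K(\bar u+\epsilon),\qquad\text{all }\lambda_k\ge0 .$$
Give $\Omega$ the product of counting and Lebesgue measure, weighted by $e^{\beta K\theta}$. Write $\langle\cdot\rangle$ for the normalized average. For small $\epsilon$, three facts hold w.h.p.

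1. The set $\Omega$ contains the ground state for every $\theta$ in the window.
2. Every state in $\Omega$ is within $2\epsilon K$ of the ground state energy at its own $\theta$.
3. Every state in $\Omega$ has $|h|\le\theta_0-c_0$, and hence $-f\cdot e/K\ge c_0$. The constant $c_0>0$ does not depend on $\epsilon$.

Fix a small $L>0$. Call a state a *boundary state* if $\theta\le\theta_0+2L/K$. Regard
$$p_k=\langle1\{s_k=1\}\rangle,\qquad \pi_k=\langle1\{\lambda_k\le bL,\text{ or the state is a boundary state}\}\rangle$$
as functions of $x=f_k$. If $\Omega$ is null, set $p_k=0$ and $\pi_k=1$. The third fact gives
$$\frac1K\sum_k\mathbb E[f_kp_k]\ge\frac{c_0}2-o(1).\tag{14}$$

Let $Z(x)$ be the total weight of $\Omega$, and let $|x|\le K/4$. Move $f_k$ from $x$ to $x+L$ at fixed $(s,h)$. By (13), $\lambda_k$ changes by at most $bL$. If $s_k=1$, then $\theta$ is unchanged. If $s_k=-1$, then $\theta$ decreases by $2L/K$. Consequently
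$$p_k(x)Z(x)\ge\big[p_k(x+L)-\pi_k(x+L)\big]_+Z(x+L),$$
$$[1-p_k(x+L)]Z(x+L)\ge e^{-2\beta L}\big[1-p_k(x)-\pi_k(x)\big]_+Z(x).$$
Multiplying the two inequalities gives
$$p_k(x+L)-p_k(x)\le\pi_k(x)+\pi_k(x+L)+2\beta L .$$
This also holds trivially when one of the total weights vanishes.

Integrate over $f_k$, using the density $e^{Lx-L^2/2}$ of the shifted Gaussian. The left side has mean at least $L\,\mathbb E[f_kp_k]-L^2/2$. For small $L$ we also have $\mathbb E\pi_k(f_k+L)\le2\,\mathbb E\pi_k(f_k)+L^2$.

Now average over $k$ and use (14). Apply Lemma 7 with $\delta=(bL)^{5/3}$; by the second fact, this is allowed when $\epsilon$ is small in terms of $L$. We obtain
$$\tfrac12c_0L\le\tfrac32L^2+3(bL)^{5/3}+2\beta L+3\,\mathbb E\langle1_{\rm boundary}\rangle+o(1).$$
Take $\beta=c_0/16$, and then take $L$ small. Neither choice depends on $\epsilon$. It follows that $\mathbb E\langle1_{\rm boundary}\rangle$ is bounded away from zero.

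By the first fact, the total weight is at least $\frac w2e^{\beta K(\theta_0+w/2)}$. Each $s$ contributes at most $Ce^{\beta K\theta_0}$ to the weight of the boundary states. So with probability bounded away from zero, at least $e^{\beta wK/3}$ distinct configurations occur in boundary states. Each is a local minimum at some $\theta=\theta_0+o(1)$. For the actual noise it therefore has $V=o(1)$ and $u\le\bar u+\epsilon+o(1)$.

Pass to any subsequence on which $\bar u$ converges. Proposition 3(b) gives
$$\Sigma(0,u,p)\ge\beta w/3\qquad\text{for some }p\text{ and some }u\le\lim\bar u+\epsilon .$$
In particular $\Phi>0$. By Theorem 1(ii), w.h.p. along this subsequence at least $e^{\beta wK/4}$ local minima have $H\le\min H+3\epsilon K$. The subsequence was arbitrary and $w=\epsilon/(2b)$, so the theorem follows. ∎

## 8. Summary

For Gaussian spreading codes, the typical number of local minima of the MAP energy has a deterministic exponent at every fixed load and positive noise variance. This exponent is given by (5) and is always positive. Local minima are already exponentially numerous just above the ground state. Requiring a small positive gap at every bit changes the total exponent by an arbitrarily small amount.

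We have not evaluated the supremum in (5), which ranges over trials of unbounded dimension. In particular, we have not decided where it agrees with the replica symmetric value of [2]. The calculation in [2] is written for $\pm1$ codes, although it uses only their variance, whereas our proofs need Gaussian codes. The noiseless case is also not covered.

## Appendix A. The free energy of a planted system

We prove Proposition 4. We omit the superscript $\mathsf a$ and the dependence of $M$ on $n$. Constants may depend on $d$, on the size of the arrays and on $\tau$. Two properties of $\xi$ are used repeatedly. The map $\Gamma$ preserves the semidefinite order, and $\xi(P)\ge0$ whenever $P\succeq0$ or $P\preceq0$.

### A.1 An enriched system

Let $t\ge0$ and $q\succeq0$ satisfy $tI+q_{11}\prec I$. Under the null law we observe $B=\sqrt t\,W$ and two $n\times d$ matrices $(\omega,\zeta)$ whose rows are independent $N(0,q)$. For $g\in\mathbb R^{n\times d}$ define
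$$\mathsf Cg=t\,(g+Xg^TX/n)+gq_{11},\qquad \mathsf C_0g=g+\Pi g .$$
The map $g\mapsto Xg^TX/n$ is self-adjoint and has square $\Pi$. So $\mathsf C_0-\mathsf C$ is positive definite. Put $h=BX+\omega-tXM-Xq_{21}$ and
$$L=\exp\Big(\tfrac12\operatorname{tr}(MX^TBX)+\operatorname{tr}(\zeta^TX)-\tfrac{nt}4|M|^2-\tfrac n2\operatorname{tr}q_{22}\Big)\,\frac{\varphi_{\mathsf C_0-\mathsf C}(Y-h)}{\varphi_{\mathsf C_0}(Y)}.\tag{A1}$$

The exponential factor has mean one. Under the tilt that it defines, $h$ is centered Gaussian with covariance $\mathsf C$. Therefore $L$ is a probability density, and it is a martingale under independent null increments of $(t,q)$. At $(t,q)=(\tau,0)$ it reduces to (7).

Let $\mathcal Z$ be the average of $L$ over permutations, and let $F_n(t,q)=n^{-1}\mathbb E\log\mathcal Z$ under the planted law. Write $\langle\cdot\rangle$ for the posterior average over arrays.

The gradient of $\log L$ in $(\omega,\zeta)$ is $U=(g,X)$, where $g=(\mathsf C_0-\mathsf C)^{-1}(Y-h)$. Its gradient in $B$ is $\frac12U\Lambda U^T$. Under the planted law, $g$ is Gaussian with mean $Y$ and bounded covariance. So all moments of $|U|^2/n$ are bounded, uniformly on regions of the form $tI+q_{11}\preceq t_1I$ with $t_1<1$.

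Put $\hat U=\langle U\rangle$, $\hat P=\hat U^T\hat U/n$ and $P_n=\mathbb E\hat P$. Itô's formula gives
$$\nabla_qF_n=\tfrac12P_n,\qquad\partial_tF_n=\frac{\mathbb E|\nabla_B\log\mathcal Z|^2}{n^2}=\frac{\mathbb E|\langle U\Lambda U^T\rangle|^2}{4n^2}.\tag{A2}$$
By Girsanov's theorem, $\hat U$ is a martingale under the planted law as $q$ increases. Hence $P_n$ is increasing in $q$ for the semidefinite order, and
$$n\,\partial_\lambda\operatorname{tr}P_n(t,q+\lambda I)=\mathbb E\,\big|\nabla^2_{\omega,\zeta}\log\mathcal Z\big|^2.\tag{A3}$$
Note also that $(\Gamma P_n)_{11}=(P_n)_{22}\preceq I$.

By symmetry, the law of $\log\mathcal Z$ does not depend on which permutation is planted. Given the array, the observation is Gaussian with covariance at most the null covariance. The Poincaré inequality therefore gives
$$\operatorname{Var}\log\mathcal Z\le Cn.\tag{A4}$$

At $t=0$ we have $F_n(0,q)\to\psi(q)$. To see this, let $L^0$ be the product density obtained by replacing $\mathsf C_0$ with the identity in (A1). The replaced operator differs from the identity by a positive operator of rank $d^2$, and $\Pi Y=0$. So $L^0\le CL$. By (A4), the two planted systems have relative entropies that differ by $O(\sqrt n)$.

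Next replace the random permutation by independent rows, drawn from the empirical law given $\mathsf a_i$. The permuted system has density at most $n^C$ with respect to this product system, and the same one-site marginals. Its relative entropy is therefore $n\psi(q)+o(n)$.

Both $F_n(0,\cdot)$ and the $C^1$ function $\psi$ are convex along semidefinite directions. So also $P_n(0,\cdot)\to2\nabla\psi$, locally uniformly for $q\succ0$.

### A.2 The equation for the free energy

Let $\mathcal R_n=|\partial_tF_n-\xi(P_n)|$. Consider curves $q(\lambda)$, $\eta\le\lambda\le2\eta$, in a fixed compact part of the domain, such that $q(\lambda')-q(\lambda)\succeq(\lambda'-\lambda)I$ for $\lambda'>\lambda$. We claim that, uniformly over $t$ and over such curves,
$$\int_\eta^{2\eta}\mathcal R_n(t,q(\lambda))\,d\lambda\to0.\tag{A5}$$

Put $\Theta_\delta(q)=\operatorname{tr}[P_n(t,q+\delta I)-P_n(t,q)]$. By monotonicity and telescoping, the integral of $\Theta_\delta$ along the curve is $O(\delta)$.

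The Hessian in (A3) is the posterior covariance of $U$ plus an operator of bounded norm. So the integral of $\mathbb E|\mathrm{Cov}(U)|^2$ along the curve is $O(n)$. We may therefore replace $\langle U\Lambda U^T\rangle$ by $\hat U\Lambda\hat U^T$ in (A2), which turns $\partial_tF_n$ into $\mathbb E\,\xi(\hat P)$.

It remains to show that $\hat P$ concentrates. For $0\preceq w\preceq I$, the increment of $\log\mathcal Z$ from $q$ to $q+\delta w$ equals
$$\frac n2\int_0^\delta\operatorname{tr}(w\hat P_{q+\lambda w})\,d\lambda$$
plus a martingale of variance $O(n\delta)$. This increment concentrates by (A4). Moreover $\mathbb E|\hat U_{q+\lambda w}-\hat U_q|^2\le n\Theta_\delta(q)$. Hence
$$\mathbb E|\hat P-P_n|\le\frac C{\delta\sqrt n}+C\sqrt{\Theta_\delta(q)}.$$
Take $\delta=n^{-1/4}$ and use the moment bounds. This proves (A5).

### A.3 The upper bound

For $\lambda\in[\eta,2\eta]$, solve $\dot q_t=-\Gamma P_n(t,q_t)$ backwards from $q_\tau=\lambda I$. The solution satisfies $tI+(q_t)_{11}\preceq(\tau+2\eta)I$, so it stays in the domain for small $\eta$. The backward vector field is increasing. So for each $t$ the curve $\lambda\mapsto q_t$ is of the kind allowed in (A5).

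Let $v=\pm\delta w$, with $0\preceq w\preceq I$ and $\delta<\eta$. Up to errors controlled by (A5),
$$\frac d{dt}\big[F_n(t,q_t+v)-F_n(t,q_t)\big]=\xi\big(P_n(t,q_t+v)-P_n(t,q_t)\big)\ge0 .$$
Convexity along $v$ then gives
$$\operatorname{tr}\big[v\,\big(P_n(t,q_t)-P_n(\tau,\lambda I)\big)\big]\le\delta\operatorname{tr}\big[P_n(\tau,(\lambda+\delta)I)-P_n(\tau,(\lambda-\delta)I)\big]+\text{error}.$$
The integral of the right side over $\lambda$ is $O(\delta^2)+o(1)$.

Use both signs of $v$ and a basis of matrices $w$, and let $\delta\to0$ slowly. We can then choose $\lambda=\lambda_n$ so that $\int_0^\tau\mathcal R_n(t,q_t)\,dt\to0$ and $P_n(t,q_t)$ is asymptotically constant in $t$. Along a subsequence, let $P$ and $\lambda$ be the limits. Then
$$P=2\nabla\psi(\lambda I+\tau\Gamma P),\qquad F_n(\tau,0)\le F_n(\tau,\lambda_nI)\to\psi(\lambda I+\tau\Gamma P)-\tau\xi(P).$$
Let $\eta\to0$. By compactness, the set in (2) is nonempty and $\limsup F_n(\tau,0)\le D$.

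### A.4 The lower bound

Let $P^*$ be any of the fixed points in (2). Put $q^*_t=(\tau-t)\Gamma P^*$ and $J=I-P^*_{22}+2\eta I$. Let $\bar F$ and $\bar P$ be the averages of $F_n(t,q+\lambda I)$ and $P_n(t,q+\lambda I)$ over $\lambda\in[\eta,2\eta]$.

The matrices averaged in $\bar P$ are totally ordered, and $\xi$ is quadratic. So the average of $\xi(P_n)$ is at least $\xi(\bar P)$. By (A5), locally uniformly,
$$\partial_t\bar F\ge\xi(\bar P)-o(1).$$

On the region $0\le t\le\tau$, $v\succeq0$, $v_{11}\preceq(\tau-t)J+\eta I$, define
$$\Psi(t,v)=\bar F(t,q_t^*+v)-\tfrac12\operatorname{tr}(P^*v)+t\,\xi(P^*)+\eta\operatorname{tr}v+C_0\eta t+\tfrac{C_1}2\big|\big(v_{11}-(\tau-t)J\big)_+\big|^2 .$$
We have $\bar P(0,q_0^*)\succeq P^*-o(1)$. By convexity along $v$,
$$\Psi(0,v)\ge\psi(q_0^*)-o(1)+\tfrac\eta2\operatorname{tr}v .$$
Since $\bar F$ increases with $t$ and is Lipschitz in $q$, we also have $\Psi\ge-C+\frac\eta2\operatorname{tr}v$ plus the last penalty term. So $\Psi$ attains its minimum in a fixed compact set. For large $C_1$, the upper constraint on $v_{11}$ is inactive there.

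Suppose the minimum has $t>0$. Let $b=C_1(v_{11}-(\tau-t)J)_+$. Minimality in $v$ gives
$$a:=\bar P-P^*+2\eta I+2\operatorname{diag}(b,0)\succeq0,\qquad a_{22}\preceq J .$$
Hence
$$\xi(\bar P-P^*+2\eta I)=\xi(a)-\operatorname{tr}(b\,a_{22})\ge-\operatorname{tr}(bJ),$$
and so
$$\partial_t\Psi\ge\xi(\bar P-P^*)+\operatorname{tr}(bJ)+C_0\eta-o(1)\ge(C_0-C)\eta-o(1).$$
For large $C_0$ this is positive, which contradicts minimality. So the minimum has $t=0$, and $\Psi(\tau,0)\ge\psi(q^*_0)-o(1)$. Letting $\eta\to0$ gives
$$\liminf F_n(\tau,0)\ge\psi(\tau\Gamma P^*)-\tau\xi(P^*).$$
This proves Proposition 4. ∎

## Appendix B. Perturbations that queries cannot see

We prove Lemma 5. Constants may depend on $d$, $R$ and $\tau_1$. In law, (6) can be written as
$$B=\tau W_{\mathcal X}+\mathcal LG,\qquad \mathcal L=\sqrt\tau\,(I-\mathcal P)+\sqrt{\tau(1-\tau)}\,\mathcal P,$$
with a single GOE matrix $G$. Once the columns of $X$ have been queried, a query to $B$ is equivalent to a query to $G$.

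### B.1 Reduction to the posterior second moment

Let $\tilde G$ be an independent GOE matrix, and let $\tilde{\mathbb E}$ average over it. Let $\tilde B$ be obtained from $B$ by replacing $G$ with $\sqrt{1-\vartheta^2}\,G+\vartheta\tilde G$. It has the same law as $B$.

By (7), $n^{-1}\log\mathcal Z$ is locally Lipschitz in the operator norm. So on $\{\|G\|\le3\}$, replacing $B$ by $\tilde B$ and averaging changes $n^{-1}\log\mathcal Z(B+\Delta+E)$ by at most $C\vartheta$. Fix $\vartheta$ so that this is at most $\epsilon/3$.

Let $X'$ belong to an array drawn from the posterior at $\tilde B$. Jensen's inequality and (7) give
$$\log\frac{\mathcal Z(\tilde B+\Delta+E)}{\mathcal Z(\tilde B)}\ge\operatorname{tr}\big(E\,\nabla\log\mathcal Z(\tilde B)\big)-\frac{n|E|^2}{4(1-\tau)}-C\sqrt n\,(1+\|\tilde B\|)\,\big\langle|\Delta X'|^2\big\rangle^{1/2}.$$
Apply $\tilde{\mathbb E}$. By (A4), $n^{-1}\tilde{\mathbb E}\log\mathcal Z(\tilde B)-F_n\to0$ in probability. By (A2) and Markov's inequality,
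$$|\tilde{\mathbb E}\nabla\log\mathcal Z(\tilde B)|\le20\,n\sqrt{F_n'}$$
with probability at least $1-1/400$.

Put $\bar C=\tilde{\mathbb E}\langle X'X'^T\rangle$. If $\Delta$ annihilates a subspace $\mathcal V$, then
$$\tilde{\mathbb E}\langle|\Delta X'|^2\rangle\le|\Delta|^2\,|\Pi_{\mathcal V}^\perp\bar C| .$$
It is therefore enough to show the following. For each $\epsilon'>0$, a bounded number of queries to $G$ span a subspace $\mathcal V$ with
$$\mathbb E|\Pi_{\mathcal V}^\perp\bar C|^2\le\epsilon'n^2.\tag{B1}$$

### B.2 Reduction to trees

Let $C_{ij}=\langle x_i'\cdot x_j'\rangle$ be the bounded posterior average at $B$. Expand it in Hermite polynomials of the standardized entries of $G$. These polynomials are indexed by multigraphs on the $n$ sites, with loops allowed. Passing from $C$ to $\bar C$ multiplies a term with $k$ edges by $(1-\vartheta^2)^{k/2}$. Up to an arbitrarily small mean square error, we may keep only terms with at most $k_0$ edges, where $k_0$ is bounded.

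We next bound the derivatives in the standardized entries. For any array in the posterior, the logarithm of (7) is quadratic in $G$. Under $\mathbb E\langle\cdot\rangle$, the posterior array and $B$ have the same joint law as a randomly permuted planted array and its matrix. So the largest entry of $n(\mathcal P'B-W_{\mathcal X'})$ is $O(\sqrt{\log n})$ in every $L^p$. The entries of $\Pi$ and $\Pi'$ are $O(1/n)$. It follows that first derivatives of the logarithm are $O(\sqrt{\log n/n})$ in every $L^p$, and second derivatives are $O(1/n)$.

A derivative of $C_{ij}$ is a sum of posterior averages of products of these quantities. Thus for a multigraph $T$ with $k$ edges,
$$\mathbb E(\partial_TC_{ij})^2\le C_k(\log n/n)^k .$$
The left side bounds the total squared weight of all terms in which the connected component of $i$ is $T$. Among connected multigraphs with $k$ edges containing $i$, only $O(n^{k-1})$ fail to be trees. So the terms whose $i$-component is not a tree have total weight $o(1)$. We discard them.

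Now color the sites at random with $k_1$ colors. Keep a term only if $i\neq j$ and all distinct sites among $i$, $j$ and the vertices of its multigraph have different colors. For $i\ne j$, the expected discarded weight is $O(k_0^2/k_1)$. Take $k_1$ large, and fix a coloring for which the total discarded weight is at most its mean. Mark each site by its color and by its row of the array.

Fix $j$ and all components other than that of $i$. The functions $C_{ij}$ are equivariant under permutations that preserve the rows of the array. So the coefficient of a retained term depends on $(i,T)$ only through the marked rooted isomorphism type $\mathfrak t$ of the tree. Because the colors are distinct, every mark-preserving map of $\mathfrak t$ into the sites is injective, and it avoids $j$ and the other components.

Hence the $j$th column of the retained part is a linear combination, with scalar coefficients depending on $G$, of the vectors
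$$(w_{\mathfrak t})_i=\sum_{\substack{\iota\text{ mark-preserving}\\ \iota(\text{root})=i}}\ \prod_{\{a,b\}\in\mathfrak t}G_{\iota(a)\iota(b)} .$$
The vector $w_{\mathfrak t}$ is the entrywise product of the indicator of the root mark and the vectors $Gw_{\mathfrak t'}$, where $\mathfrak t'$ runs over the subtrees at the children of the root. There are boundedly many types. We can therefore query all the $w_{\mathfrak t}$, in order of size. Their span satisfies (B1), which proves Lemma 5. ∎
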